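\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\n{\mathbf{n}}
\def\Reg{\mathcal{R}}
\def\Lag{\mathcal{L}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal Discovery in Metric Spaces:\\ Minimax Regret and the Limits of Macroscopic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal discovery with probabilistic expert advice when near-duplicates do not count: the reward is the largest number of discovered interesting items at mutual distance at least one. For $K\geq2$ arbitrary experts on $\R^d$ and $t$ requests, we prove that the minimax regret is of order $t\min\{1,K/\log t\}^{1/(d+1)}$, up to a factor of at most $\log\log t$. The upper bound rests on a Good-Toulmin type estimator for packing numbers, and the lower bound on error-correcting codes hidden in sphere packings. In fixed dimension, macroscopic optimality is therefore attainable if and only if $K=o(\log t)$. With two experts it is already impossible in dimension of order $\log\log t$. In arbitrary metric spaces, the best fraction of the oracle's reward that can be guaranteed is of order $1/\sqrt K$.
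\end{abstract}

\section{Introduction}
The problem studied here is the following. A set $A$ of interesting items lies in a metric space, and each of $K$ experts answers requests with independent draws from its own unknown distribution. With $t$ requests, one wants to collect many interesting items that are separated from each other by a prescribed distance. How close can one get to an oracle that knows the experts?

\subsection{Motivation}
\citet{BEG13} introduced discovery with probabilistic expert advice to model the search for dangerous contingencies in a power system. They count distinct elements of a countable set. For experts with non-intersecting supports, their Good-UCB algorithm has regret $O(\sqrt{Kt\log t})$. In particular it is macroscopically optimal: its loss is negligible when the number of interesting items grows in proportion to the number of requests. Related models have since been used for species sampling \citep{BFT18} and influencer marketing \citep{LCCM17}.

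In these works two items are either equal or unrelated. This is inadequate when items are described by continuous parameters. An expert that keeps returning tiny perturbations of one failure scenario would be rated as perfect, since none of its answers is a repetition. The usual remedy is to count only items that are far enough from each other, that is, to use the \emph{packing number} of the discoveries. In drug design, for instance, generators of molecules are compared in this way, under the names \#Circles \citep{XXMM23} and diverse hits \citep{RLK24}.

One could expect the theory to carry over, because its statistical core does. The missing mass has a natural metric version \citep{BK12}, which the Good-Turing estimator approximates at the parametric rate in every metric space; see \citet{Mau22}, and \citet{Yi26} for minimax results with general neighborhoods. We show that the sequential problem nevertheless changes completely, already on the real line. The reason is that similarity is not transitive. The value of an item can depend on a long chain of other items, and mixing two good experts can be worse than using either of them alone.

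\subsection{Setting and Notation}
Except in Section~\ref{sec:metric}, the space is $\R^d$ with the Euclidean distance. Finite families of points are counted with multiplicity. A \emph{packing} is a family of points at mutual distance at least $1$, and $\alpha(S)$ is the largest size of a packing contained in $S$. Thus $\alpha(S)\leq1$ if all distances in $S$ are less than $1$, and
\begin{equation}\label{eq:alpha}
\alpha(S)\leq\alpha(S\cup S')\leq\alpha(S)+\alpha(S')\;,
\end{equation}
with equality on the right if $S$ and $S'$ are at distance at least $1$.

An instance consists of a Borel set $A$ and Borel probability measures $P_1,\dots,P_K$. The $j$-th request to expert $i$ reveals a point $X_{i,j}\sim P_i$ and whether it belongs to $A$. All these points are independent. For $\n\in\N^K$ let
\[F(\n)=\alpha\big(\{X_{i,j}: i\leq K,\ j\leq n_i\}\cap A\big)\;,\qquad f(\n)=\E F(\n)\;.\]
We call $\n$ an \emph{allocation} if $\sum_in_i=t$. A strategy $\pi$ knows the horizon $t$ and chooses its requests sequentially, possibly at random. Its reward $F^\pi(t)$ is the value of $F$ at its final allocation. The omniscient oracle, which sees all answers in advance, obtains $F^*(t)=\max_\n F(\n)$. The open-loop oracle obtains $f^*(t)=\max_\n f(\n)$ on average. Both maxima are over allocations. The minimax regret is
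\[\Reg_d(K,t)=\inf_\pi\ \sup_{A,P_1,\dots,P_K}\E\big[F^*(t)-F^\pi(t)\big]\;.\]
The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript $d$ indicates a dependence on the dimension.

\subsection{Contribution and Content of the Paper}
Our main result is that for all $d\geq1$, $K\geq2$ and $t\geq t_d$,
\begin{equation}\label{eq:main}
\frac{c_d}{\log(2\ell)}\,\frac{t}{\ell^{1/(d+1)}}\;\leq\;\Reg_d(K,t)\;\leq\;Cd^{3/2}\,\frac{t}{\ell^{1/(d+1)}}\;,\qquad\text{where }\ \ell=\max\Big\{1,\frac{\log t}{K}\Big\}\;.
\end{equation}
To our knowledge, no regret bound was previously available for this reward. We do not know whether the factor $\log(2\ell)$ can be removed.

Section~\ref{sec:upper} proves the upper bound, with no assumption on the experts. The key step is to predict the packing number of a sample much larger than the one at hand. For distinct elements this is the problem of \citet{GT56}, where one can extrapolate by a logarithmic factor \citep{OSW16,VV16}. \citet{RVZ17} extended this to several populations and proposed to allocate a budget accordingly, and \citet{Eri26} treats set-valued observations. These estimators add up one term per species. A packing number is instead the value of a global optimization problem, and the laws of large numbers known for it \citep{MP21} concern a fixed distribution. We approximate it, on every configuration, by a sum of terms that involve few points, and we extrapolate these terms.

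Informally, the exponent arises as follows. Cutting space into cubes of side $s$ loses a fraction $1/s$ of the budget. Extrapolating a function of $s^d$ points by a factor $r$ multiplies the noise by about $\exp(rs^d)$. Exploring all experts with $t/s$ requests means $r=Ks$. One can thus afford $Ks^{d+1}\approx\log t$.

Section~\ref{sec:lower} shows that no strategy does substantially better. The hard instances satisfy the non-intersecting assumption of \citet{BEG13}, and the bound holds even against the best single expert.

Section~\ref{sec:macro} draws the consequences for macroscopic optimality, in terms of the number of experts and of the dimension. It also determines what can be guaranteed in arbitrary metric spaces. The appendix contains the proof of a technical lemma and the geometric construction used in the lower bound.

\section{The Extrapolate-then-Commit Algorithm}\label{sec:upper}
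We localize the packing number in Section~\ref{sec:local} and build the estimator in Section~\ref{sec:est}. The algorithm is described in Section~\ref{sec:algo} and analyzed in Section~\ref{sec:analysis}. Throughout, $s\geq2$ and $r\geq1$ are integers, and
\[\kappa=\lceil\sqrt d\,\rceil^d\;,\qquad L=\kappa s^d\;.\]
A half-open unit cube splits into $\kappa$ cubes in which all distances are less than $1$. Any family of points in it therefore has packing number at most $\kappa$.

\subsection{Localizing the Packing Number}\label{sec:local}
We start from the shifted grids of \citet{HM85}. Since a cube of the grid may hold arbitrarily many points, a second cut is needed.

For $v\in\Z^d$ let $Q_v=v+[1,s)^d$. The \emph{boxes} of $Q_v$ are the sets $v+[a,b)\times[1,s)^{d-1}$, for integers $1\leq a<b\leq s$. Boxes are indexed by $(v,a,b)$, and those with $b=a+1$ are called \emph{slices}. For a family $S$ in a box $B$, let $S^-$, $S^+$ and $S^\pm$ be obtained by deleting the points in the first slice of $B$, in the last one, and in both. Define
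\begin{equation}\label{eq:phi}
\phi_B(S)=\Big(1-\frac{|S|}{L}\Big)_+\big[\alpha(S)-\alpha(S^-)-\alpha(S^+)+\alpha(S^\pm)\big]\;.
\end{equation}
The bracket is a difference of two numbers in $[0,|S|]$, so that
\begin{equation}\label{eq:small}
|\phi_B(S)|\leq|S|\,\1\{|S|\leq L\}\;.
\end{equation}

\begin{lemma}\label{lem:local}
For every finite family $\eta$ of points of $\R^d$,
\[0\leq\alpha(\eta)-s^{-d}\sum_B\phi_B(\eta\cap B)\leq\frac{(d+1)|\eta|}{s}\;.\]
\end{lemma}

\begin{proof}
When $v$ runs over one residue class modulo $s\Z^d$, the cubes $Q_v$ are at mutual distance at least $1$. By \eqref{eq:alpha}, the sum of $\alpha(\eta\cap Q_v)$ over this class is at most $\alpha(\eta)$, and the deficit is at most the number of uncovered points. Each point is uncovered for a fraction $1-(1-1/s)^d\leq d/s$ of the classes. Hence
\begin{equation}\label{eq:shift}
0\leq\alpha(\eta)-s^{-d}\sum_v\alpha(\eta\cap Q_v)\leq d|\eta|/s\;.
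\end{equation}

Now fix a cube $Q=Q_v$ and rank the points of $\eta\cap Q$ by their first coordinate. Choose a residue modulo $L$ uniformly at random, mark the points whose rank has this residue, and delete every slice containing a marked point. Let $\eta'$ be what remains of $\eta\cap Q$.

The brackets in \eqref{eq:phi} telescope: their sum over the boxes of $Q$ contained in a given box $B$ of $Q$ is $\alpha(\eta\cap B)$. The maximal boxes without marked points are separated by deleted slices. So the sum of the brackets over all boxes without marked points is $\alpha(\eta')$. The points of a box $B$ have consecutive ranks, and thus $B$ has no marked point with probability $(1-|\eta\cap B|/L)_+$. It follows that
\[\sum_{B\text{ box of }Q}\phi_B(\eta\cap B)=\E\,\alpha(\eta')\;.\]
On average $|\eta\cap Q|/L$ points are marked, and deleting a slice costs at most $\kappa s^{d-1}=L/s$. Therefore $0\leq\alpha(\eta\cap Q)-\E\alpha(\eta')\leq|\eta\cap Q|/s$. We sum over $v$, note that each point lies in at most $s^d$ cubes, and use \eqref{eq:shift}.
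\end{proof}

\subsection{Estimating the Packing Number of a Larger Sample}\label{sec:est}
Let $m=8rL$. For integers $k\geq1$ and $p\geq0$ set
\[h_k(p)=(-1)^p\,r^{1-2k}\sum_{j=p}^{m}\Big(1-\frac1r\Big)^j\binom{j+2k-2}{j-p}\;,\]
which is zero for $p>m$. This is a smoothed version of the Good-Toulmin weight $(1-r)^p$. The smoothing depends on $k$, so that the bias stays small in boxes of arbitrarily large mass. For a family $\xi$ in a box $B$ define
\[\hat\phi_B(\xi)=\sum_{S\subset\xi,\ 1\leq|S|\leq L}r^{|S|}\,\phi_B(S)\,h_{|S|}(|\xi|-|S|)\;,\]
where repeated points are treated as distinct in the sum. The next lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:extra}
One has $\hat\phi_B(\emptyset)=0$ and $|\hat\phi_B|\leq e^{14rL}$. If $\lambda$ is a finite measure on $B$, and $\eta$ and $\xi$ are Poisson processes with intensities $\lambda$ and $\lambda/r$, then
\[\big|\E\hat\phi_B(\xi)-\E\phi_B(\eta)\big|\leq e^{-2L}\lambda(B)\;.\]
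\end{lemma}

Our estimator is $\hat\alpha(\xi)=s^{-d}\sum_B\hat\phi_B(\xi\cap B)$.

\begin{proposition}\label{prop:est}
Let $\lambda$ be any measure on $\R^d$ of mass at most $t$, and let $\eta$ and $\xi$ be Poisson processes with intensities $\lambda$ and $\lambda/r$. Then
\[\big|\E\hat\alpha(\xi)-\E\alpha(\eta)\big|\leq\frac{(d+2)t}{s}\;,\qquad\Var\hat\alpha(\xi)\leq e^{30rL}\,t\;.\]
\end{proposition}

\begin{proof}
Group the boxes according to $(v\bmod s,a,b)$. This gives at most $s^{d+2}$ groups, each made of disjoint boxes. By Lemmas~\ref{lem:local} and~\ref{lem:extra}, the bias is at most $(d+1)t/s+s^2e^{-2L}t$, and $s^2e^{-2L}\leq1/s$ because $L\geq s$.

Within a group the terms $\hat\phi_B(\xi\cap B)$ are independent. Their sum has variance at most $e^{28rL}\sum_B\P(\xi\cap B\neq\emptyset)\leq e^{28rL}t$. The standard deviation of $\hat\alpha(\xi)$ is thus at most $s^2e^{14rL}\sqrt t\leq e^{15rL}\sqrt t$.
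\end{proof}

Taking $s$ of order $(\log t/r)^{1/d}$ gives an error of at most $C_d\,t\,(r/\log t)^{1/d}$. In every fixed dimension, packing numbers can therefore be extrapolated by any factor $r=o(\log t)$, as for distinct elements.

\subsection{The Algorithm}\label{sec:algo}
Algorithm~\ref{algo} uses the parameters
\[s=\Big\lfloor\Big(\frac{\log t}{64\kappa K}\Big)^{1/(d+1)}\Big\rfloor\;,\qquad r=Ks\;,\qquad\mathcal W=\Big\{w\in\tfrac1r\N^K:\sum_iw_i=1\Big\}\;,\]
for which $rL\leq(\log t)/64$. If $s<2$ it plays arbitrarily. In all cases it stops after $t$ requests.

\begin{algorithm}
\caption{Extrapolate-then-Commit}\label{algo}
\begin{algorithmic}[1]
\STATE Make an independent Poisson number of requests, with mean $t/r$, to each expert.
\FOR{$w\in\mathcal W$}
\STATE Form $\xi_w$ by keeping, for every $i$, each interesting answer of expert $i$ independently with probability $w_i$.
\ENDFOR
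\STATE Choose $\hat w\in\argmax_{w\in\mathcal W}\hat\alpha(\xi_w)$.
\STATE Send each remaining request to an expert drawn independently from $\hat w$.
\end{algorithmic}
\end{algorithm}

A nonzero term of $\hat\alpha$ involves at most $m+L\leq\log t$ points, and $|\mathcal W|\leq2^{r+K}\leq e^{2rL}$. With exhaustive search inside the boxes, the number of operations is polynomial in $t$.

\subsection{Analysis of the Algorithm}\label{sec:analysis}
We first check that the two oracles are close to each other.

\begin{lemma}\label{lem:max}
Let $t\geq2$. For each allocation $\n$, let $U(\n)$ be a function of the corresponding $t$ answers that varies by at most $1$ when one answer is changed. Then
\[\E\max_\n\big(U(\n)-\E U(\n)\big)\leq\sqrt{Kt\log t}\;.\]
In particular $\E F^*(t)\leq f^*(t)+\sqrt{Kt\log t}$.
\end{lemma}

\begin{proof}
The bounded differences inequality \citep{McD89} gives $\E e^{x(U(\n)-\E U(\n))}\leq e^{x^2t/8}$. There are at most $(t+1)^K$ allocations, so the expected maximum is at most $\sqrt{Kt\log(t+1)/2}$.
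\end{proof}

\begin{theorem}\label{th:upper}
For all $d,K\geq1$ and $t\geq2$, and on every instance, Algorithm~\ref{algo} satisfies
\[\E\big[F^*(t)-F^\pi(t)\big]\leq Cd^{3/2}\,t\,\Big(\frac{K}{\log t}\Big)^{1/(d+1)}\;.\]
\end{theorem}

\begin{proof}
Note that $(64\kappa)^{1/(d+1)}\leq16\sqrt d$. If $s<2$, the claim follows from $F^*(t)\leq t$. Otherwise $K$ and $s$ are at most $\log t$, and it is enough to bound the regret by $Cdt/s$.

For a probability vector $w$, let $\lambda_w$ be the restriction of $t\sum_iw_iP_i$ to $A$. Let $G(w)$ be the expected packing number of a Poisson process with intensity $\lambda_w$. Adding a point raises $\alpha$ by $0$ or $1$. Replacing each $n_i$ by a Poisson variable with the same mean therefore shows that $f(\n)\leq G(\n/t)+\sqrt{Kt}$. Moreover, some $w\in\mathcal W$ satisfies $w_i\geq n_i/t-1/r$ for all $i$, and then $G(\n/t)\leq G(w)+t/s$. With Lemma~\ref{lem:max} this gives
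\[\E F^*(t)\leq\max_{w\in\mathcal W}G(w)+t/s+Ct^{3/4}\;.\]

Each $\xi_w$ is a Poisson process with intensity $\lambda_w/r$. (For the analysis we complete Step 1 even if it exceeds the budget.) By Proposition~\ref{prop:est},
\[\E\max_{w\in\mathcal W}\big|\hat\alpha(\xi_w)-G(w)\big|\leq\frac{(d+2)t}{s}+\sqrt{|\mathcal W|\,e^{30rL}\,t}\leq\frac{(d+2)t}{s}+t^{3/4}\;.\]
Hence $\E G(\hat w)$ is within twice this amount of $\max_{\mathcal W}G$.

Let $t_1$ be the number of requests in Step 1, so that $\E t_1=t/s$. The last step makes $(t-t_1)_+$ independent draws from $\sum_i\hat w_iP_i$. Comparing with a Poisson number of draws of mean $t$, we get $\E F^\pi(t)\geq\E G(\hat w)-t/s-\sqrt t$. The regret is thus at most $(2d+6)t/s+Ct^{3/4}$.
\end{proof}

The proof uses only the properties of $\alpha$ listed around \eqref{eq:alpha}. The theorem therefore also holds if the reward is the smallest number of groups of diameter less than $1$ into which the discoveries can be split.

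\section{Lower Bound}\label{sec:lower}
The hard instances combine three ingredients. Section~\ref{sec:twins} gives configurations whose packing numbers differ by a surface term, although telling them apart takes a constant fraction of their points. Section~\ref{sec:delay} makes this difference much slower to detect. Section~\ref{sec:switch} penalizes every request that is not sent to the most requested expert. We assemble them in Section~\ref{sec:minimax}.

\subsection{Twin Configurations}\label{sec:twins}
An \emph{$(N,k,g)$-pair} in $\R^d$ consists of two finitely supported laws $\rho_0,\rho_1$ for a random set $V\subset\R^d$ of exactly $N$ points, such that
\begin{enumerate}
\item[(a)] $\rho_0(S\subset V)=\rho_1(S\subset V)$ for every set $S$ of fewer than $k$ points,
\item[(b)] $\E_{\rho_1}\alpha(V)-\E_{\rho_0}\alpha(V)\geq g>0$.
\end{enumerate}

\begin{proposition}\label{prop:twins}
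Let $d\geq1$. For every large enough multiple $s$ of $3$, there is an $(N,k,g)$-pair in $\R^d$ with $g\geq1/2$ such that $N/s^d$, $k/s^d$ and $g/s^{d-1}$ all lie in $[c_d,C_d]$.
\end{proposition}

\begin{proof}[Proof for $d=1$]
Let $\beta\in\{0,1\}^s$. For each $1\leq j\leq s$, put in $V$ the points $2.4\,(j+l/(3+\beta_j))$ for $0\leq l<3+\beta_j$, and also the point $-2j$ if $\beta_j=0$. Then $N=4s$. The gaps between consecutive positive points are $0.6$ or $0.8$, so two of these points are at distance less than $1$ exactly when they are consecutive. With $|\beta|=\sum_j\beta_j$ we get
\[\alpha(V)=\Big\lceil\frac{3s+|\beta|}{2}\Big\rceil+s-|\beta|=\frac{5s-|\beta|}{2}+\frac12\1\{s+|\beta|\text{ is odd}\}\;.\]
Under $\rho_b$, let $\beta$ be uniform given $s+|\beta|\equiv b\pmod2$. Any $s-1$ bits are uniform under both laws, and the presence of a given point depends on at most one bit. This is a $(4s,s,1/2)$-pair.
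\end{proof}

For $d\geq2$, the single parity is replaced by a sparse system of about $s^{d-1}$ parity equations. The construction is in Appendix~\ref{app:twins}. It uses the following standard systems, in the way \citet{BOT02} use them for query lower bounds.

\begin{lemma}\label{lem:code}
There is $\delta\in(0,1)$ such that, for every large multiple $h$ of $3$, some matrix $\Psi\in\F_2^{2h\times h}$ with three ones per row and six per column has the following properties. If $b$ is uniform on the image of $\Psi$, any $\lfloor\delta h\rfloor$ of its coordinates are independent and uniform. If $b$ is uniform on $\F_2^{2h}$, its Hamming distance $\Delta(b)$ to the image satisfies $\E\Delta(b)\geq h/10$.
\end{lemma}

\begin{proof}
\citet[Chapter 2]{Gal63} proved that there are $(3,6)$-regular parity-check matrices, of every large block length divisible by $6$, whose codes have minimum distance linear in the length. Let $\Psi$ be the transpose of such a matrix. Any $\lfloor\delta h\rfloor$ rows of $\Psi$ are linearly independent, which is the first property. The binary entropy of $1/10$ is below $0.47$, so $\P(\Delta(b)\leq h/5)\leq2^h\,2^{0.94h}\,2^{-2h}\to0$. This gives the second one.
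\end{proof}

\subsection{Delaying Detection}\label{sec:delay}
An expert will draw from many copies of a twin configuration. If the copies had equal weights, a few of them would receive $k$ points early by chance, and reveal their law. We mask these copies by giving larger weights to a small random minority. The weights are obtained by matching moments with Chebyshev polynomials, a method we borrow from \citet{WY19}.

Fix an $(N,k,g)$-pair with $k\geq4$, and let $\epsilon=2^{-k/2}$. Given a law $\mu$ for a couple $(z,V)$ and an integer $M$, draw independent couples $(z_l,V_l)_{l\leq M}$ from $\mu$. Translate the $V_l$ into fixed regions at mutual distance at least $1$. Let $H$ be the distribution that selects $l$ with probability proportional to $z_l$, and then a uniform point of $V_l$. We say that $H$ is \emph{generated by $\mu$}.

\begin{lemma}\label{lem:delay}
For every integer $D\geq k$ there are finitely supported laws $\mu_0,\mu_1$ for $(z,V)$, with $z\geq1$ and $|V|=N$, such that the following holds.
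\begin{enumerate}
\item[(i)] Under both laws $\E z\leq1+2\epsilon$.
\item[(ii)] The means $a_b=\E_{\mu_b}\alpha(V)$ satisfy $a_1-a_0\geq g/2$.
\item[(iii)] Let $1\leq\tau\leq Mk^2/(1000D)$. Generate $H$ by $\mu_b$ and draw $\tau$ independent points from $H$. The laws of this sample for $b=0$ and $b=1$ are within $M2^{-D}+4/\tau$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=2+36D^2/k^2$. Let $\zeta_0,\dots,\zeta_D$ be the extremal points of the Chebyshev polynomial $T_D$, mapped affinely from $[-1,1]$ to $[2,Z]$. Let $\omega_j$ be the Lagrange weights such that $q(1)=\sum_j\omega_jq(\zeta_j)$ for all polynomials $q$ of degree at most $D$. Their signs alternate, as do the values $\pm1$ of $T_D$ at the nodes. Since $\cosh x\geq1+x^2/2$,
\[\sum_j|\omega_j|=T_D\Big(1+\frac2{Z-2}\Big)\leq\exp\Big(\frac{2D}{\sqrt{Z-2}}\Big)=e^{k/3}\leq2^{k/2}\;.\]
The signed measure $\nu=\delta_1-\sum_j\omega_j\zeta_j^{-k}\delta_{\zeta_j}$ therefore satisfies
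\begin{equation}\label{eq:nu}
\int z^p\,d\nu=0\quad(k\leq p\leq k+D)\;,\qquad|\nu|([2,Z])\leq\epsilon\;,\qquad\int_{[2,Z]}z\,d|\nu|\leq2\epsilon\;.
\end{equation}
Write $\|\nu\|$ for the mass of $|\nu|$. Under $\mu_b$, draw $z$ from $|\nu|/\|\nu\|$. Then draw $V$ from $\rho_b$ if $\nu(\{z\})>0$, and from $\rho_{1-b}$ otherwise. Property (i) follows from \eqref{eq:nu}. Moreover
\[\mu_1-\mu_0=\nu\otimes(\rho_1-\rho_0)/\|\nu\|\;,\]
so $a_1-a_0\geq g(1-\epsilon)/(1+\epsilon)\geq g/2$.

For (iii), let $y=2\tau/M$. Suppose that we observe, for each copy $l$, a Poisson number with mean $yz_l$ of uniform draws from $V_l$. Pooled and randomly ordered, these form an independent sample from $H$ whose size is Poisson with mean at least $2\tau$. By Chebyshev's inequality, the size is below $\tau$ with probability at most $2/\tau$. It is thus enough to show that the two laws of the observations from one copy are within $2^{-D}$.

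The two probabilities of observing a sequence $(x_1,\dots,x_j)$ in one copy differ by
\[\frac1{\|\nu\|}\int e^{-yz}\frac{(yz)^j}{j!}\,d\nu(z)\ \times\ N^{-j}(\rho_1-\rho_0)(x_1,\dots,x_j\in V)\;.\]
The second factor vanishes for $j<k$. For each $j$, the sum of its absolute values over all sequences is at most $2$. Expanding the exponential and using \eqref{eq:nu}, we bound the total variation distance by
\[\frac1{\|\nu\|}\sum_{j\geq k}\sum_{i\geq0}\frac{y^{i+j}}{i!\,j!}\Big|\int z^{i+j}d\nu\Big|\leq\sum_{p>k+D}\frac{(2yZ)^p}{p!}\leq\sum_{p>D}\Big(\frac{2eyZ}{p}\Big)^p\;.\]
Finally $y\leq k^2/(500D)$ and $Z\leq38D^2/k^2$ give $4eyZ\leq D$, so the last sum is at most $2^{-D}$.
\end{proof}

\subsection{The Cost of Mixing Experts}\label{sec:switch}
The expected number of distinct items is a concave function of the allocation. For the packing number, three aligned points are enough to produce the opposite behavior. For an allocation $\n$ let $W(\n)=t-\max_in_i$, and set $\theta=1/400$.

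\begin{lemma}\label{lem:switch}
Assume $2^K\leq t$. There are distributions $P_1^\circ,\dots,P_K^\circ$ on a line, with finite disjoint supports, with the following property. Suppose that expert $i$ draws from $P_i^\circ$ with probability $1-\theta$, and let $F^\circ(\n)$ be the packing number of these draws. Then $\E F^\circ(\n)$ takes the same value $f^\circ$ on the $K$ allocations with $W(\n)=0$, and for every allocation
\[\E F^\circ(\n)\leq f^\circ-2\theta\,W(\n)\;.\]
\end{lemma}

\begin{proof}
Let $R\in[4t,5t]$ be a multiple of $2^K$. Take $R$ distant translates of the triple $\{-0.6,0,0.6\}$. Label them by subsets $I\subset\{1,\dots,K\}$, using each subset equally often. Under $P_i^\circ$, a triple is chosen uniformly. The answer is a uniformly chosen end of this triple if $i\in I$, and its center otherwise. We shift all answers of expert $i$ by $i/(100K)$, which makes the supports disjoint and changes no packing number.

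A triple contributes $1$ if it is visited, and $1$ more if both ends are. With $p=(1-\theta)/R$ and $n_I=\sum_{i\in I}n_i$, its expected contribution is
\[1-(1-p)^t+\chi(n_I)\;,\qquad\text{where }\ \chi(x)=1-2(1-p/2)^x+(1-p)^x\;.\]
Thus $f^\circ=R\,(1-(1-p)^t+\chi(t)/2)$. As $pt\leq1/4$, for integers $0\leq x\leq t$ we have
\[\chi(x+2)-2\chi(x+1)+\chi(x)=p^2\Big[(1-p)^x-\tfrac12(1-p/2)^x\Big]\geq p^2/4\;.\]
So $\chi(x)-p^2x^2/8$ is convex on these integers and vanishes at $0$, which yields
\[\chi(x)\leq\frac xt\,\chi(t)-\frac{p^2}8\,x(t-x)\;.\]
For a uniform subset $I$, the mean of $n_I$ is $t/2$, and that of $n_I(t-n_I)$ is $(t^2-\sum_in_i^2)/4\geq tW(\n)/4$. Hence $\E F^\circ(\n)\leq f^\circ-Rp^2t\,W(\n)/32$. We conclude with $Rp^2t\geq1/6$.
\end{proof}

\subsection{The Minimax Regret}\label{sec:minimax}
The \emph{weak regret} of a strategy is the expected reward of the best single expert, requested $t$ times, minus $\E F^\pi(t)$. It is at most $\E[F^*(t)-F^\pi(t)]$.

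\begin{proposition}\label{prop:reduction}
Let $t$ exceed an absolute constant, and let $2\leq K\leq\log t$. Assume that $\R^d$ contains an $(N,k,g)$-pair with
\begin{equation}\label{eq:cond}
N\leq(\log t)^2\;,\qquad g\geq\frac12\;,\qquad2^{k/2}\geq\frac{200N}g\;,\qquad g\max\{k,\log t\}\leq10^{-7}Kk^2\;.
\end{equation}
Then for every strategy there are $K$ experts with finite disjoint supports such that, with $A=\R^d$, the weak regret is at least
\[\frac{c\,t\,g}{N\log(100N/g)}\;.\]
\end{proposition}

\begin{proof}
Since $g\leq N$, the third condition implies $k\geq4$. Set
\[u=\log\frac{100N}g\;,\quad M=\Big\lfloor\frac{\theta t}{2Nu}\Big\rfloor\;,\quad\tau=\Big\lceil\frac{600Mg}K\Big\rceil\;,\quad D=\max\{k,\lceil2\log t\rceil\}\;.\]
For large $t$ we have $Mg\geq t/(\log t)^3$ and $\tau\leq1200Mg/K\leq t/K$. The last condition in \eqref{eq:cond} gives $\tau\leq Mk^2/(1000D)$. Also $M2^{-D}+4/\tau\leq1/4$.

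Let $P_j=(1-\theta)P_j^\circ+\theta H_j$. The $H_j$ are generated independently, with $M$ copies each, in regions far from each other and from the triples of Lemma~\ref{lem:switch}. Under $\P_0$ they are all generated by $\mu_0$. Under $\P_i$, for $i\geq1$, the only change is that $H_i$ is generated by $\mu_1$. Let $Y_j$ be the packing number of the support of $H_j$. It is a sum of $M$ independent terms in $[0,N]$. We shall bound the average weak regret under a suitable $\P_i$.

\emph{Reward of expert $i$.} By Markov's inequality and Lemma~\ref{lem:delay}(i), the weights of $H_i$ sum to at most $2M$ with probability at least $1-2\epsilon$. In that case each of its $MN$ points has probability at least $\theta/(2MN)$ under $P_i$. After $t$ requests, the expected number of these points that are still unseen is at most $MN(2\epsilon+e^{-u})\leq Mg/50$. Under $\P_i$, the average reward of expert $i$ is therefore at least
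\begin{equation}\label{eq:good}
f^\circ+Ma_1-Mg/50\;.
\end{equation}

\emph{Reward of the strategy.} Let $J(\n)$ be the smallest index maximizing $n_j$. Let $U(\n)$ be $F^\circ(\n)$ plus the number of answers drawn from the $H_j$ with $j\neq J(\n)$. Then $F(\n)\leq U(\n)+Y_{J(\n)}$. Given the instance, $U(\n)$ varies by at most $1$ when one answer changes. By Lemma~\ref{lem:switch} its mean is at most $f^\circ-\theta W(\n)$. Furthermore $\E_i\max_j|Y_j-\E_iY_j|\leq N\sqrt{KM}$. Write $J$ and $W$ for the values at the final allocation of the strategy. Lemmas~\ref{lem:max} and~\ref{lem:delay}(ii) give
\begin{equation}\label{eq:strat}
\E_iF^\pi(t)\leq f^\circ+Ma_1-\E_i\Big[\theta W+\frac{Mg}2\1\{J\neq i\}\Big]+N\sqrt{KM}+\sqrt{Kt\log t}\;.
\end{equation}

\emph{Choice of $i$.} Call an expert \emph{early} if it receives $\tau$ requests and is among the first $\lfloor K/2\rfloor$ experts to do so. Let $\mathcal E_i$ be the event that $i$ is not early. Since $\sum_i\P_0(\mathcal E_i)\geq K/2$, we can fix $i$ with $\P_0(\mathcal E_i)\geq1/2$. This event is determined by the randomization of the strategy, the answers of the other experts, and the first $\tau$ answers of expert $i$. The latter can be simulated from $\tau$ draws from $H_i$. Lemma~\ref{lem:delay}(iii) thus gives $\P_i(\mathcal E_i)\geq1/4$.

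Suppose that $\mathcal E_i$ holds and $J=i$. Then expert $i$ receives at least $t/K\geq\tau$ requests, so $\lfloor K/2\rfloor\geq K/3$ other experts received $\tau$ requests before it. This implies $\theta W\geq\theta K\tau/3\geq Mg/2$. The bracket in \eqref{eq:strat} is therefore at least $Mg/2$ on all of $\mathcal E_i$.

Comparing \eqref{eq:good} and \eqref{eq:strat}, the average weak regret under $\P_i$ is at least
\[Mg/8-Mg/50-N\sqrt{KM}-\sqrt{Kt\log t}\geq Mg/10\]
for large $t$. Some realization of the instance is at least as bad as the average.
\end{proof}

\begin{theorem}\label{th:lower}
Let $d\geq1$, $K\geq2$, $t\geq t_d$ and $\ell=\max\{1,(\log t)/K\}$. For every strategy there is an instance in $\R^d$, whose experts have finite disjoint supports, on which the weak regret is at least
\[\frac{c_d}{\log(2\ell)}\,\frac t{\ell^{1/(d+1)}}\;.\]
\end{theorem}

\begin{proof}
Assume first that $K\leq\log t$. Use the pair of Proposition~\ref{prop:twins}, where $s$ is the smallest multiple of $3$ above $C_d'\,\ell^{1/(d+1)}$ and $C_d'$ is a large constant. The ratios $N/g$ and $k/g$ are of order $s$, and $k^2/g$ is of order $s^{d+1}$. So the last two conditions in \eqref{eq:cond} hold if $C_d'$ is large enough. The first one then holds for $t\geq t_d$. Proposition~\ref{prop:reduction} gives a weak regret of at least $c_d\,t/(s\log s)$, as required.

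If $K>\log t$, apply this case to $\lfloor\log t\rfloor$ experts. Let each additional expert always return its own fixed point, which we remove from $A$. Requests to these experts bring neither reward nor information.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together prove \eqref{eq:main}.

\section{Macroscopic Limit}\label{sec:macro}
In the macroscopic regime of \citet{BEG13}, the instance grows with the horizon and rewards are of order $t$. Accordingly, we say that macroscopic optimality is \emph{attainable} along a sequence $(d_t,K_t)$ if $\Reg_{d_t}(K_t,t)=o(t)$.

\subsection{Growing Number of Experts}
For distinct items and non-intersecting supports, Good-UCB has regret $o(t)$ as soon as $K=o(t/\log t)$. With near-duplicates, \eqref{eq:main} shows that the admissible number of experts is exponentially smaller.

\begin{corollary}
In any fixed dimension $d\geq1$, macroscopic optimality with $K_t\geq2$ experts is attainable if and only if $K_t=o(\log t)$.
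\end{corollary}

\subsection{Growing Dimension}
For a fixed number of experts, we locate the critical dimension up to a factor $\log\log\log t$.

\begin{theorem}\label{th:dim}
Fix $K\geq2$. Macroscopic optimality is attainable if $d_t\leq\log\log t/(2\log\log\log t)$. On the other hand, $\Reg_d(K,t)\geq ct$ for all large $t$ and all $d\geq C\log\log t$.
\end{theorem}

\begin{proof}
In the first case $d_t^{3/2}(K/\log t)^{1/(d_t+1)}\to0$, and Theorem~\ref{th:upper} applies.

For the second claim it is enough, as before, to treat $K=2$. Take $\Psi$ from Lemma~\ref{lem:code}, where $h$ is the smallest multiple of $3$ such that $k=\lfloor\delta h\rfloor\geq\log t$. We use the graph of \citet{FGLSS96}. Its $16h$ vertices are the couples formed by a row $e$ of $\Psi$ and an assignment of the three variables of this row. Two vertices are adjacent if they disagree on a variable.

All degrees are at most $128$. If $\mathsf A$ is the adjacency matrix, $I+\mathsf A/128$ is therefore a Gram matrix. The corresponding vectors are at squared distance $2-1/64$ if they are adjacent, and $2$ otherwise. By the lemma of \citet{JL84}, any $n$ Euclidean points embed in dimension $O(\log n)$ with distortion below any fixed constant larger than $1$. After rescaling we obtain points in dimension at most $C\log\log t$, at distance less than $1$ exactly when they are adjacent.

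For $b\in\F_2^{2h}$, let $V$ consist of the $N=8h$ vertices whose assignment sums to the entry $b_e$ of their row. A packing in $V$ is a set of consistent satisfying assignments of distinct rows, so $\alpha(V)=2h-\Delta(b)$. Take $b$ uniform on $\F_2^{2h}$ under $\rho_0$, and uniform on the image of $\Psi$ under $\rho_1$. By Lemma~\ref{lem:code} this is an $(N,k,g)$-pair with $g=10^{-7}k$. It satisfies \eqref{eq:cond} for large $t$, and $N/g$ is bounded. We conclude with Proposition~\ref{prop:reduction}.
\end{proof}

\subsection{Arbitrary Metric Spaces}\label{sec:metric}
Without a bound on the dimension, one can only ask for a fraction of the oracle's reward. The optimal fraction is of order $1/\sqrt K$. The same order appears, up to a logarithm, in the improving bandit problem of \citet{BR25}, and our lower bound uses their idea of hiding a single arm that keeps growing.

\begin{theorem}\label{th:ratio}
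Let $K\geq2$.
\begin{enumerate}
\item[(i)] In every separable metric space, there is a strategy such that $\E F^\pi(t)\geq f^*(t)/(128\sqrt K)$ on all instances with $f^*(t)\geq32\sqrt K$.
\item[(ii)] For $t$ large enough in terms of $K$, there is a Euclidean space in which every strategy has an instance with $f^*(t)\geq\sqrt K(\log t)/5$ and $\E F^\pi(t)\leq C\log t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $q=\lceil\sqrt K\rceil$ and write $f^*=f^*(t)$, so that $t\geq f^*\geq16q$. The strategy picks a uniform set $S$ of $q$ experts and makes $\tau=\lfloor t/(2q)\rfloor\geq t/(4q)$ requests to each. Let $Y_j$ be the reward of the first $\tau$ answers of expert $j$ taken alone. All remaining requests go to an expert of $S$ with the largest $Y_j$.

Let $\n^*$ attain $f^*$, and choose uniformly a maximum packing among its interesting answers. Let $a_i$ be the expected number of points of this packing that come from expert $i$. Then $\sum_ia_i=f^*$. By exchangeability of the answers of each expert, for all $\n\in\N^K$,
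\begin{equation}\label{eq:xos}
f(\n)\geq\sum_{i:n_i^*>0}a_i\min\{1,n_i/n_i^*\}\;.
\end{equation}
If the experts with $n_i^*\leq t/q$ account for at least half of $\sum_ia_i$, the first phase alone yields $qf^*/(8K)$. Otherwise, the set $I$ of experts with $n_i^*>t/q$ and $a_i/n_i^*\geq f^*/(4t)$ satisfies $\sum_{i\in I}a_i\geq f^*/4$.

For $i\in I$, \eqref{eq:xos} gives $\E Y_i\geq v$, where $v=f^*/(16q)\geq1$. At most $Y_i$ answers decrease $Y_i$ when removed, so $\Var Y_i\leq\E Y_i$ by the Efron-Stein inequality. The Paley-Zygmund inequality then gives $\P(Y_i\geq v/2)\geq1/8$.

If $\P(\max_{j\in S}Y_j\geq v/2)\geq1/2$, the expected reward is at least $v/4$, which suffices. Assume the contrary. Given $i\in S$, the set $S\setminus\{i\}$ can be coupled to lie inside an unconditioned copy of $S$. So all its members have $Y_j<v/2$ with probability at least $1/2$, independently of $Y_i$. The strategy thus commits to each $i\in I$ with probability at least $q/(16K)$. It then makes at least $t/2$ fresh requests, which yield at least $a_i/2$ by \eqref{eq:xos}. Summing over $I$ gives $qf^*/(128K)$.

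(ii) Let $\tau=\lceil t/\sqrt K\rceil$ and $p=(\log t)/(2\tau)$. Form a graph with $K$ blocks of $t^3$ vertices. Vertices in different blocks are adjacent, and edges inside a block are present independently with probability $1/2$. This defines $\P_0$. Under $\P_i$ we also mark each vertex of block $i$ independently with probability $p$, and delete the edges between marked vertices.

With $d=Kt^3$ and $\mathsf A$ the adjacency matrix, realize the Gram matrix $(I+\mathsf A/d)/2$ in $\R^d$ and apply a uniformly random orthogonal map. Packings are then the independent sets of the graph, and the law of any finite list of the vectors depends only on their Gram matrix. Expert $j$ is uniform on block $j$, and $A=\R^d$.

We claim that the graph on the first $\tau$ answers of expert $i$ has laws under $\P_0$ and $\P_i$ that are within $o(1)$ in total variation. With probability $1-o(1)$ these answers are distinct and the number $k$ of marked ones is at most $\log t$. Given $k$, the chi-square divergence is $\E\,2^{X(X-1)/2}-1$, where $X$ is the overlap of two independent uniform $k$-subsets of $\{1,\dots,\tau\}$. Since $\P(X=j)\leq(k^2/\tau)^j$, it is at most $\sum_{j\geq2}(k^2\sqrt t/\tau)^j=o(1)$. This proves the claim.

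Let $n_i$ be the number of requests of the strategy to expert $i$. Some $i$ has $\P_0(n_i\geq\tau)\leq t/(K\tau)$. By the claim, $\E_in_i\leq\tau+t^2/(K\tau)+o(t)\leq3\tau$. The mark of a vertex not yet drawn is independent of the past, so on average at most $3p\tau\leq2\log t$ distinct marked vertices are found. By a union bound, the largest independent set of unmarked vertices has expected size at most $C\log t$. Hence $\E_iF^\pi(t)\leq C\log t$.

On the other hand, with $\P_i$-probability $1-o(1)$ at least a fraction $0.9p$ of block $i$ is marked, and then $f^*(t)\geq pt/2\geq\sqrt K(\log t)/5$. Markov's inequality provides an instance with both properties.
\end{proof}

\appendix

\section{Proof of a Technical Lemma}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
For $1\leq k\leq L$ we have $r^k|h_k(p)|\leq\sum_{j\leq m}2^{j+2k-2}\leq2^{m+2L}$. Moreover $\hat\phi_B(\xi)=0$ unless $1\leq|\xi|\leq m+L$. By \eqref{eq:small},
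\[|\hat\phi_B|\leq2^{m+L}\,L\,2^{m+2L}\leq2^{20rL}\leq e^{14rL}\;.\]

For the bias we use the Laguerre polynomials and their generating function \citep[Section 5.1]{Sze75}:
\[\Lag_j^{(a)}(y)=\sum_{p=0}^j\binom{j+a}{j-p}\frac{(-y)^p}{p!}\;,\qquad\sum_{j\geq0}x^j\Lag_j^{(a)}(y)=\frac{e^{-xy/(1-x)}}{(1-x)^{a+1}}\quad(|x|<1)\;.\]
We also need the following classical inequality, for integers $j,l\geq0$ and $y\geq0$:
\begin{equation}\label{eq:lag}
y^le^{-y/2}\big|\Lag_j^{(2l)}(y)\big|\leq\sqrt{(j+2l)!/j!}\leq(j+2l)^l\;.
\end{equation}
Here is a short proof. The functions $z^j/\sqrt{j!}$ are orthonormal for the measure $\pi^{-1}e^{-|z|^2}dz$ on $\mathbb C$. A change of variables shows that $z\mapsto e^{-y/2-z\sqrt y}(z+\sqrt y)^{j+2l}$ has the same norm as $z^{j+2l}$, namely $\sqrt{(j+2l)!}$. Its coefficient of $z^j$ is $y^le^{-y/2}\Lag_j^{(2l)}(y)$, and \eqref{eq:lag} follows.

Let $\Lambda=\lambda(B)$, $y=\Lambda/r$ and $l=k-1$. The variable $|\xi|$ is Poisson with mean $y$, so
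\[\E h_k(|\xi|)=e^{-y}\,r^{-2l-1}\sum_{j=0}^m\Big(1-\frac1r\Big)^j\Lag_j^{(2l)}(y)\;.\]
With the sum extended to all $j\geq0$, the right-hand side would equal $e^{-\Lambda}$. Using \eqref{eq:lag} and then $x^l/l!\leq2^le^{x/2}$, we obtain
\begin{align*}
\frac{\Lambda^l}{l!}\big|\E h_k(|\xi|)-e^{-\Lambda}\big|&\leq\frac1r\sum_{j>m}e^{-j/r}\,\frac{((j+2l)/r)^l}{l!}\\
&\leq\frac{(2e)^l}r\sum_{j>m}e^{-j/(2r)}\leq2(2e)^le^{-4L}\;.
\end{align*}

Let $I_k=\frac1{k!}\int\phi_B(\{x_1,\dots,x_k\})\,d\lambda^{\otimes k}$. By \eqref{eq:small}, $|I_k|\leq\Lambda\cdot\Lambda^l/l!$. Conditioning on the number of points of each process gives
\[\E\phi_B(\eta)=\sum_{k=1}^LI_k\,e^{-\Lambda}\;,\qquad\E\hat\phi_B(\xi)=\sum_{k=1}^LI_k\,\E h_k(|\xi|)\;.\]
The difference is at most $2\Lambda e^{-4L}\sum_{l<L}(2e)^l\leq\Lambda e^{-2L}$.
\end{proof}

\section{Twin Configurations in Higher Dimension}\label{app:twins}
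We prove Proposition~\ref{prop:twins} for $d\geq2$. We first stretch the system of Lemma~\ref{lem:code} over a grid. Subdividing a good code in this way is how \citet{LWH23} approach the trade-offs of \citet{BPT10} for geometrically local codes. We then turn the local constraints into a packing problem by perturbing lattice points, following the grid tiling reductions of \citet{Mar07} and \citet{MS14}.

\paragraph{Wires.}
Let $Y=\{1,\dots,s\}^{d-1}$ and $h=s^{d-1}$, and take $\Psi$ from Lemma~\ref{lem:code}. Its columns are called variables and its rows equations. Assign one variable and two equations to each $y\in Y$. The ones of $\Psi$ then form a $6$-regular bipartite multigraph between two copies of $Y$. By K\"onig's theorem it is a union of six permutations of $Y$.

The routing number of a graph is the number of rounds needed to realize any permutation of its vertices, when a round swaps disjoint pairs of neighbors. It is at most $s$ for a path with $s$ vertices, and it satisfies $\mathrm{rt}(G\times G')\leq2\,\mathrm{rt}(G)+\mathrm{rt}(G')$ for Cartesian products \citep{ACG94}. Each of our six permutations can thus be realized in $T=2ds$ rounds.

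The \emph{sites} are the points of $Y\times\{0,\dots,T+s\}\subset\Z^d$. Each one of $\Psi$ gives a lattice path, called a \emph{wire}, from its variable at level $0$ to its equation at level $T$. At level $j<T$ the wire makes its move of round $j+1$, if any, and then climbs one level. Each equation has a fourth wire, its \emph{tail}, which goes straight up from level $T$ to level $T+s$. A site meets at most two wires per permutation and two tails, hence at most $14$ wires.

Let $\beta=(\beta_{e,j})$ be bits indexed by the equations $e$ and by $1\leq j\leq s$. Set $b_e=\sum_j\beta_{e,j}\in\F_2$. We want to put a bit on each edge of each wire, subject to the following rules, each of which concerns one site.
\begin{itemize}
\item The six wires of a variable start with the same bit.
\item A wire other than a tail carries the same bit on consecutive edges.
\item The first bit of a tail is the sum of the last bits of the three other wires of its equation.
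\item At level $T+j$, the outgoing bit of the tail of $e$ is its incoming bit plus $\beta_{e,j}$. For $j=s$ the outgoing bit is taken to be $0$.
\end{itemize}

A \emph{tile} at a site is an assignment of bits to the wire edges at this site that obeys its rules. There are between $1$ and $q=2^{28}$ tiles. We index them by $\{1,\dots,q\}$, with repetitions, in a way that depends only on the bits of $\beta$ located at this site. There are at most two such bits. The \emph{color} of a tile towards a neighboring site is the list of bits on the wire edges between the two sites, encoded in $\{1,\dots,q\}$. Neighboring tiles \emph{match} if they show each other the same color.

If $\Delta(b)=0$, a solution of $\Psi x=b$ gives matching tiles on all sites. Conversely, suppose that matching tiles are placed on all but $u$ sites. Read the value of each variable from the tile at its site of level $0$, if there is one, and choose it arbitrarily otherwise. Every equation whose four wires avoid the empty sites is satisfied. Therefore
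\begin{equation}\label{eq:sound}
\Delta(b)\leq14u\;.
\end{equation}

\paragraph{Cells.}
For a site $v$ let $\bar v=(5v_1,5v_2,2v_3,\dots,2v_d)$. The \emph{ring} of $v$ consists of the twelve points $\bar v+(x_1,x_2,0,\dots,0)$ with $(x_1,x_2)\in\{0,1,2,3\}^2\setminus\{1,2\}^2$. We orient it as a cycle.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis. The rings of two sites $v$ and $v+\mathbf e_j$ are joined by two \emph{links}. A link is a triple $(p,\,p+\mathbf e_j,\,p+2\mathbf e_j)$, where $p$ is the point of the ring of $v$ at the following position $(x_1,x_2)$:
\[\begin{array}{l|cc}
&\text{link of sign }+1&\text{link of sign }-1\\\hline
j=1&(3,1)&(3,2)\\
j=2&(1,3)&(2,3)\\
j\geq3,\ v_j\text{ even}&(0,0)&(3,3)\\
j\geq3,\ v_j\text{ odd}&(0,3)&(3,0)
\end{array}\]
The last point of the link lies on the ring of $v+\mathbf e_j$. The middle point is called a \emph{connector}. The \emph{cells} of $v$ are the points of its ring and the connectors of its links to the sites $v+\mathbf e_j$. The total number $\Gamma$ of cells is of order $s^d$.

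Two cells are at distance $1$ in three cases only: they are consecutive on a ring, they are consecutive on a link, or they are the two connectors between the same sites with $j\leq2$. All other distances between cells are at least $\sqrt2$.

\paragraph{Points.}
For each cell $p$ and each $x\in\{1,\dots,q\}$ we define an integer vector $a_p(x)$. If $p$ is the connector of a link with direction $\mathbf e_j$ and sign $\sigma$, then $a_p(x)=\sigma x\,\mathbf e_j$. If $p$ is on the ring of $v$, then:
\begin{itemize}
\item the inner product of $a_p(x)$ with the direction of each of the two oriented ring edges at $p$ is $x$;
\item for each link having $p$ as an endpoint, with direction $\mathbf e_j$ and sign $\sigma$, the $j$-th coordinate of $a_p(x)$ is $\sigma$ times the color of tile $x$ towards the other site;
\item all other coordinates are zero.
\end{itemize}
These prescriptions are compatible. The two ring directions at $p$ are equal or orthogonal. Links with $j\leq2$ meet the sides of the ring orthogonally, away from the corners. For $j\geq3$, the upward and downward links use different corners.

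Let $\gamma=1/(4dq^2)$, and let $V$ be the set of the $N=q\Gamma$ distinct points $p+\gamma a_p(x)$. Two points from the same cell are at distance less than $1$. Points from cells at distance at least $\sqrt2$ are at distance at least $1$. For cells $p$ and $p+\mathbf e$ at distance $1$, with vectors $a$ and $a'$, the squared distance is
\[1+2\gamma\langle a'-a,\mathbf e\rangle+\gamma^2\|a'-a\|^2\;.\]
The last term is at most $\gamma$ and the inner product is an integer. So the distance is at least $1$ if and only if $\langle a,\mathbf e\rangle\leq\langle a',\mathbf e\rangle$. For two adjacent connectors, both sides are zero.

A packing contains at most one point per cell. If it uses all cells of a ring, the indices $x$ are nondecreasing around the cycle, hence equal, and they designate one tile. Suppose that it also uses all cells of a neighboring ring and the two connectors between them. The two links then give opposite inequalities between the two colors, so the tiles match. Conversely, matching tiles on all sites give a packing that uses every cell, where the index in each connector is the common color.

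It follows that $\alpha(V)=\Gamma$ when $\Delta(b)=0$. In general, take a maximum packing and discard the sites that have an unused cell. At most $\Gamma-\alpha(V)$ sites are discarded, and the others carry matching tiles. By \eqref{eq:sound},
\[\alpha(V)\leq\Gamma-\Delta(b)/14\;.\]

\paragraph{The two laws.}
Under $\rho_0$ let $\beta$ be uniform. Under $\rho_1$ let it be uniform given that $b$ lies in the image of $\Psi$. By Lemma~\ref{lem:code}, property (b) holds with $g=h/140$.

Let $k=\lfloor\delta hs/2\rfloor$, and let $S$ have fewer than $k$ points. The event $S\subset V$ depends on a fixed set of at most $\delta hs$ bits of $\beta$. This set contains all $s$ bits of at most $\delta h$ equations. Under $\rho_1$, the entries $b_e$ of these equations are independent and uniform by Lemma~\ref{lem:code}. Given $b$, the bits of different equations are independent and uniform with the prescribed sums, so any proper subset of the bits of one equation is uniform. The bits in question are therefore uniform under $\rho_1$, as they are under $\rho_0$. This proves property (a), and completes the proof of Proposition~\ref{prop:twins}.\qed

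\end{document}
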